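\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Best Arm Identification Beyond the Breakdown Point:\\ Optimal Shortlists at Every Contamination Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies mean-based best arm identification when each reward is replaced by an adversary with probability $\varepsilon$, for any $\varepsilon<1$. The existing theory ends at $\varepsilon=1/2$, where the observations from an unstructured bandit can be made to carry no information. We show that linear structure always restores information, and we determine how much. Let $\ell=\lfloor 1/(1-\varepsilon)\rfloor$, and consider any finite set of $\sigma$-sub-Gaussian arms with means that are linear in $d$ features. For fixed $\varepsilon$ and $\gamma>0$, one algorithm uses $O(d^{\ell}\log(d/\delta))$ samples to return $O(d^{\ell-1})$ arms. With probability $1-\delta$, one of these is within $O(\sigma d^{(1+\gamma)\ell/2})$ of the best. None of the bounds depends on the number of arms, their geometry, or the magnitude of the means. The exponents $\ell-1$ and $\ell$ are both optimal, whatever finite accuracy is requested. The main tool is a Frankl--Wilson inequality that tolerates additive errors. A second algorithm shows that if blends of $\ell$ arms can be sampled, then a shortlist of $\ell$ arms suffices, even without structure. Blends of $\ell-1$ arms can be completely uninformative.
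\end{abstract}

\section{Introduction}

\textbf{Overview.} In contaminated best arm identification (CBAI), a learner seeks the arm with the largest mean while an adversary overwrites each reward with probability $\varepsilon$. Mukherjee, Tajer, Chen and Das~\cite{MTCD} formulate this problem for sub-Gaussian arms and $\varepsilon\in(0,1)$, with drug testing and content recommendation as applications. Their analysis assumes $\varepsilon<1/2$, and in an unstructured bandit this restriction is unavoidable. At $\varepsilon=1/2$, the adversary can make every arm display the same even mixture of a low and a high reward, however large the true gap is. The learner then cannot rule out a single arm.

Fake accounts can outnumber real users, however, and most readings of an assay can fail. Moreover, articles and compounds usually have features, and compounds can be mixed. We ask what such structure is worth when most of the feedback is false. Since a single answer is impossible in general, the natural goal is a \emph{shortlist} that contains a nearly best arm.

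The usual approach to majority contamination lists candidates for the unknown parameter. That approach fails here, because exponentially many distant parameters can explain the same data. We show that only polynomially many \emph{arms} are needed to serve all of these parameters. Everything is governed by the integer $\ell=\lfloor1/(1-\varepsilon)\rfloor$. The contributions are as follows.

\begin{itemize}
\item For every $\varepsilon<1$, we determine the worst-case shortlist size and sample complexity in linear bandits. For fixed $\varepsilon$, large dimension $d$ and error probability $\delta\le1/d$, they are given by the following table.
\begin{center}
\begin{tabular}{lcccc}
\hline
contamination $\varepsilon$ & $(0,\frac12)$ & $[\frac12,\frac23)$ & $[\frac23,\frac34)$ & $[\frac{\ell-1}{\ell},\frac{\ell}{\ell+1})$\\[2pt]
\hline
shortlist size & $1$ & $\Theta(d)$ & $\Theta(d^2)$ & $\Theta(d^{\ell-1})$\\
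samples$/\log(1/\delta)$ & $\Theta(d)$ & $\Theta(d^2)$ & $\Theta(d^3)$ & $\Theta(d^{\ell})$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for every arm set and against adaptive adversaries, with accuracy $\sigma\cdot\mathrm{poly}(d)$. The lower bounds hold against stationary adversaries and for every finite accuracy.

\item We prove a stable version of the Frankl--Wilson inequality. The inner products need only be \emph{close} to $s$ prescribed values, which may lie at arbitrarily different scales. The tolerance is inverse polynomial in $d$, and the sharp exponent $s$ is retained.

\item We find the exact breakdown point of an unstructured bandit in which blends of $s$ arms can be sampled. A shortlist whose size does not depend on the number of arms exists if and only if $\varepsilon<s/(s+1)$. The familiar threshold $1/2$ is the case $s=1$.
\end{itemize}

\noindent\textbf{Related Literature.} Three lines of work are relevant: contaminated bandits, list-decodable learning, and sets with few inner products.

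CBAI was introduced for medians in~\cite{ABM} and studied for means in~\cite{MTCD}, which is the starting point of this paper. Under the same kind of contamination, \cite{CRIMED} obtains asymptotically optimal regret for Gaussian arms, and \cite{CKMY} treats linear regression and linear contextual bandits. All four require $\varepsilon<1/2$. We know of no earlier identification guarantee in this model for $\varepsilon\ge1/2$. The case $\ell=1$ of our problem is essentially a misspecified linear bandit. There, $\tilde O(d)$ queries suffice at the cost of a factor $\sqrt d$ in accuracy, and nearly orthogonal arms give the lower bound~\cite{DKWY,LSW}. We reuse that construction. Our first algorithm is optimistic, and its analysis follows the pattern of eluder-dimension arguments~\cite{RVR}.

List-decodable learning~\cite{BBV,CSV} addresses majority contamination by returning several candidate parameters. For linear regression, this requires anti-concentration of the covariates~\cite{KKK,RY}, which a general arm set does not have. Closest to our result on blends is~\cite{MV}. There, unreliable workers report the values of $r$-tuples of Boolean variables, and a few verified values allow most of the variables to be recovered. Recovering most coordinates does not locate a maximum, and a blend returns only one noisy number. The combinatorial fact behind our threshold is Bondy's theorem~\cite{Bondy}, and the same threshold appears in Beigel's nonspeedup theorem~\cite{BGGO}.

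A set system on $d$ points with $s$ intersection sizes has $O(d^s)$ members~\cite{RW,FW}. We use the triangular polynomial argument of~\cite{ABS}, and our lower bounds use the standard extremal families. Errors cause difficulty when the prescribed values have different scales. A similar difficulty arises modulo prime powers, where the separating polynomials of~\cite{BFKS} can have degree $2^{s-1}$. Frankl and Kupavskii~\cite{FK} handle several scales for nearly $s$-distance sets in Euclidean space, with one common set of distances and in the limit of vanishing error. We need an explicit tolerance, a separate set of values for each row, and constraints above the diagonal only. We obtain this by combining a determinant potential with simultaneous Diophantine approximation. The use of the latter to replace real data by integers is familiar from Frank and Tardos~\cite{FT}.

\section{Contaminated best arm identification with shortlists}

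\textbf{Setting.} The arms form a known set $\A\subset\R^d$ of size $K$. Arm $a$ has a $\sigma$-sub-Gaussian reward law $\P_a$ with mean $\mu_a=\ip a\theta$, where $\theta\in\R^d$ is unknown. We write $\mu^\star\triangleq\max_a\mu_a$. The unstructured bandit of~\cite{MTCD} is the case in which $\A$ is the standard basis of $\R^K$.

At time $t$, the learner selects $A_t$, a reward $X_t$ is drawn, and the learner observes $R_t$. Let $\mathcal F_{t-1}$ describe everything that precedes the draw, including $A_t$. Given $\mathcal F_{t-1}$, the reward $X_t$ has law $\P_{A_t}$.

\begin{definition}[Adversary]
An \emph{adaptive} adversary is any mechanism for producing the observations such that
\begin{equation}\label{eq:adv}
\P(R_t=X_t\mid\mathcal F_{t-1})\;\ge\;1-\varepsilon\qquad\text{for all }t .
\end{equation}
It is \emph{stationary} if it replaces $X_t$, according to an independent coin of bias $\varepsilon$, by a draw from a fixed law $\mathbb Q_{A_t}$.
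\end{definition}

An adaptive adversary may inspect the history, the selected arm and the current reward before deciding whether and how to intervene. The oblivious adversary of~\cite{MTCD} is a special case.

\medskip
\noindent\textbf{Identification with a shortlist.} The learner stops at a time $\tau$ and returns a set $S\subseteq\A$.

\begin{definition}[$(N,\Delta,\delta)$-PAC]
A procedure is $(N,\Delta,\delta)$-PAC on $\A$ if, for every $\theta$, all reward laws and every adversary, it stops almost surely, satisfies $|S|\le N$, and
\begin{equation}
\P\big(\exists a\in S:\ \mu_a\ge\mu^\star-\Delta\big)\;\ge\;1-\delta .
\end{equation}
\end{definition}

If the best arm leads by more than $\Delta$, then this event says that the shortlist contains the best arm itself.

\medskip
\noindent\textbf{Key assumptions.} The learner knows $\sigma>0$ and the bound $\varepsilon\in(0,1)$. Nothing is assumed about $\theta$ or the geometry of $\A$. In the upper bounds we take $\A$ to span $\R^d$, since otherwise we can work in its span. We set
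\begin{equation}\label{eq:const}
\ell\triangleq\Big\lfloor\frac1{1-\varepsilon}\Big\rfloor,\qquad
\xi\triangleq1-\varepsilon-\frac1{\ell+1}>0,\qquad
U\triangleq\sigma\sqrt{2\log\frac4\xi}\ .
\end{equation}
For finite $L\subset\R$, let $\dist(v,L)\triangleq\min_{u\in L}|v-u|$, with $\dist(v,\emptyset)=\infty$. Constants in asymptotic notation depend only on $\varepsilon$ and on the parameter $\gamma$ introduced below.

\section{CBAI algorithms}

Both algorithms access the bandit through one subroutine, which we describe first.

\medskip
\noindent\textbf{Estimator.} In place of a single estimate of the mean, we use $\ell$ equally spaced quantiles. Given $\delta'\in(0,1)$, let
\begin{equation}
h\triangleq\Big\lceil\frac{2\xi^{-2}\log(1/\delta')+1}{\ell+1}\Big\rceil,\qquad
T(\delta')\triangleq(\ell+1)h-1\;\le\;\frac2{\xi^2}\log\frac1{\delta'}+\ell+1 .
\end{equation}
The subroutine $\mathrm{Probe}(a)$ pulls $a$ exactly $T(\delta')$ times. It returns the set of order statistics of ranks $h,2h,\dots,\ell h$. For $\ell=1$, this is the sample median.

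\medskip
\noindent\textbf{Optimistic shortlisting (OS-CBAI).} Fix $\gamma\in(0,1]$, which trades accuracy against constant factors, and define
\begin{equation}\label{eq:DQ}
n\triangleq d(\ell+1),\qquad D\triangleq\Big\lfloor n\Big(1+\frac2\gamma\Big)\Big\rfloor,\qquad
Q\triangleq\Big\lceil2\sqrt{e(D+1)n^{\gamma}}\Big\rceil,\qquad M\triangleq d+\binom{D+\ell}{\ell}.
\end{equation}
The algorithm first probes a barycentric spanner of $\A$~\cite{AK}. It then maintains a compact set $\Theta$ of parameters that agree with all probes and for which no good arm has yet been certified.

\textit{Arm selection rule.} Each round probes the arm that attains the largest mean $v$ allowed by $\Theta$. If the probe returns a value near $v$, the round is called \emph{accepting}. The arm then joins the shortlist, and all parameters under which its mean is close to $v$ are removed.

\textit{Stopping rule.} The algorithm stops when $\Theta$ is empty.

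\begin{algorithm}[ht]
\caption{Optimistic shortlisting (OS-CBAI)}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Set:} $\Gamma\gets2Q^\ell U$, \ $\Delta\gets\Gamma+U$, \ $\delta'\gets\delta/M$, \ $S\gets\emptyset$
\State Choose $b_1,\dots,b_d\in\A$ maximizing $|\det(b_1,\dots,b_d)|$, and let $B_k\gets\mathrm{Probe}(b_k)$ for $k\in[d]$
\State $\Theta\gets\{\vartheta\in\R^d:\dist(\ip{b_k}\vartheta,B_k)\le U\text{ for all }k\}$
\While{$\Theta\ne\emptyset$}
\State Choose $(a,\vartheta)\in\A\times\Theta$ maximizing $\ip a\vartheta$, and let $v\gets\ip a\vartheta$ and $L\gets\mathrm{Probe}(a)$
\State $\Theta\gets\{\vartheta'\in\Theta:\dist(\ip a{\vartheta'},L)\le U\}$\label{ln:cons}
\If{$\dist(v,L)<\Gamma$}
\State $S\gets S\cup\{a\}$ and $\Theta\gets\{\vartheta'\in\Theta:\ip a{\vartheta'}\le v-\Delta\}$\label{ln:acc}
\EndIf
\EndWhile
\State \textbf{Output:} $S$
\end{algorithmic}
\end{algorithm}

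\noindent\textbf{Elimination with blends (EB-CBAI).} Now consider $K$ arms with an arbitrary mean vector $\mu\in\R^K$. An \emph{$s$-blend} is a probability vector $w\in\R^K$ with at most $s$ nonzero entries. Pulling it generates a $\sigma$-sub-Gaussian reward with mean $\ip w\mu$. The adversary sees $w$ and acts subject to~\eqref{eq:adv}. A blend thus models a pooled measurement, and differs from pulling one arm at random.

The second algorithm probes each arm and splits the sorted output into \emph{clusters} by cutting at every gap larger than $g\triangleq8\ell^2(\ell+1)U$. A \emph{pattern} $p$ selects one cluster $p(j)$ for each arm $j$ processed so far. Whenever more than $\ell$ patterns remain, blends are used to refute one of them. We say that $w$ \emph{separates} a tuple of vectors $(z_0,\dots,z_\ell)$ if $|\ip w{z_r-z_{r'}}|>4U$ for all $r\ne r'$.

\begin{algorithm}[ht]
\caption{Elimination with blends (EB-CBAI)}\label{alg:2}
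\begin{algorithmic}[1]
\State \textbf{Set:} $M'\gets K\ell^4\log_2(2\ell)$, \ $\delta'\gets\delta/M'$, \ $\mathcal P\gets\{\text{empty pattern}\}$
\For{$i=1,\dots,K$}
\State $L_i\gets\mathrm{Probe}(i)$, and replace each pattern in $\mathcal P$ by its extensions with the clusters of $L_i$
\While{$|\mathcal P|>\ell$}
\State Choose distinct $p_0,\dots,p_\ell\in\mathcal P$ and a set $J\subseteq[i]$, $|J|\le\ell$, on which they remain distinct\label{ln:J}
\State $Z_r\gets\prod_{j\in J}p_r(j)\subset\R^J$ for $r=0,\dots,\ell$
\While{every $Z_r$ is nonempty}
\State Choose a blend $w$ on $J$ that separates at least half of the tuples in $Z_0\times\dots\times Z_\ell$\label{ln:w}
\State $L\gets\mathrm{Probe}(w)$, and delete from each $Z_r$ all $z$ with $\dist(\ip wz,L)>2U$
\EndWhile
\State Remove from $\mathcal P$ one pattern $p_r$ with $Z_r=\emptyset$
\EndWhile
\EndFor
\State For $p\in\mathcal P$ and $i\in[K]$, let $\hat\mu^p_i\gets(\min p(i)+\max p(i))/2$
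\State \textbf{Output:} one maximizer of $i\mapsto\hat\mu_i^p$ for each $p\in\mathcal P$
\end{algorithmic}
\end{algorithm}

\section{Performance guarantees}

We begin with limits on the shortlist size, the sample complexity and the accuracy of any procedure.

\begin{theorem}[Lower bounds]\label{thm:LB}
Let $d>\ell$ and $\delta<1/4$. For each of the following statements there is an arm set in $\R^d$ on which it holds for every $(N,\Delta,\delta)$-PAC procedure with $\Delta<\infty$, even if only stationary adversaries are allowed.
\begin{enumerate}
\item[(a)] $N\ge(1-\delta)\binom d{\ell-1}$.
\item[(b)] If $N\le\frac14\binom d\ell$, then on some instance
$\displaystyle\E[\tau]\ge\binom d\ell\frac{\log(1/(4\delta))}{4\log(1/\varepsilon)}$.
\item[(c)] Let $\varepsilon>1/2$, let $c_\varepsilon\triangleq\min\{1,\frac{2\varepsilon-1}{1-\varepsilon}\}$, and fix an integer $2\le K\le e^{d/16}$. If $\Delta<\frac{c_\varepsilon\sigma}4\sqrt{d/\log K}$, then $N\ge(1-\delta)K$.
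\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:LB}.\end{proof}

The only probabilistic ingredient of the upper bounds is the following lemma. We call a probe \emph{valid} if it returns a value within $U$ of the mean of the probed arm or blend.

\begin{lemma}[Estimator concentration]\label{lem:est}
Against any adaptive adversary, and conditionally on the preceding history, a probe is valid with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

If probes were exact, the polynomial $\prod_{u\in L}(\ip a\cdot-u)$ of a rejecting round would vanish at every later candidate but not at the current one. Counting dimensions would then bound the number of such rounds. Errors break this argument. For $L=\{0,\Gamma,\lambda\}$ with $\lambda$ large, $\prod_{u\in L}(x-u)$ has order $\Gamma^2\lambda$ at the rejected point $x=-\Gamma$. It has order $U\lambda^2$ at the admissible point $x=\lambda+U$, and the adversary chooses $\lambda$. The next theorem shows that the dimension bound nevertheless survives.

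\begin{theorem}[Stable Frankl--Wilson inequality]\label{thm:FW}
Let $d,\ell\ge1$ and $s\ge0$ be integers, let $U>0$ and $\gamma\in(0,1]$, and define $D$ and $Q$ by~\eqref{eq:DQ}. Let $B_1,\dots,B_d\subset\R$ have at most $\ell$ elements each. For $i\in[m]$, let $x_i\in[-1,1]^d$, let $y_i\in\R^d$ satisfy $\dist(y_{i,k},B_k)\le U$ for all $k$, and let $L_i\subset\R$ have at most $s$ elements. Suppose that
\begin{equation}\label{eq:tri}
\dist(\ip{x_i}{y_j},L_i)\le U\quad\text{for all }i<j,\qquad
\dist(\ip{x_i}{y_i},L_i)\ge2Q^sU\quad\text{for all }i .
\end{equation}
Then $m\le\binom{D+s}s$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:FW}. The idea is to rescale each row of the matrix of inner products so that it is close to an integer vector. The rescaled entries may be enormous. Even so, an integer vector that is close to the span of a lattice, without lying in that span, shrinks a determinant associated with the lattice when it is adjoined. This determinant never falls below one, so only $O(d)$ vectors are ever adjoined. The rounded rows therefore lie \emph{exactly} in a space of dimension $O(d)$, where the polynomial argument applies.
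\end{proof}

The main result applies Theorem~\ref{thm:FW} twice: to all rounds with $s=\ell$, and to the accepting rounds with $s=\ell-1$.

\begin{theorem}[Shortlist size and sample complexity]\label{thm:main}
For every finite $\A\subset\R^d$ and all $\varepsilon,\delta\in(0,1)$, Algorithm~\ref{alg:1} is $(N,\Delta,\delta)$-PAC against adaptive adversaries, with
\begin{equation}
N=\binom{D+\ell-1}{\ell-1}=O(d^{\ell-1}),\qquad \Delta=(2Q^\ell+1)U=O\big(\sigma d^{(1+\gamma)\ell/2}\big).
\end{equation}
On every sample path,
\begin{equation}
\tau\;\le\;M\,T(\delta/M)\;=\;O\big(d^\ell\log(2d/\delta)\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Theorem~\ref{thm:main} and parts (a) and (b) of Theorem~\ref{thm:LB} give the table in the introduction. For example, at $\varepsilon=0.6$, an exponentially large arm set is reduced to $O(d)$ candidates with $O(d^2\log(d/\delta))$ samples. Part~(b) also shows that a longer list, of any size $o(d^\ell)$, does not lower the order of the sample complexity.

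By part (c), once $\varepsilon>1/2$, every shortlist of polynomial size must lose a polynomial factor in accuracy. A learner who can afford to probe all the arms saves a factor of about $\sqrt d$ over Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:all}
For $d\ge2$ there is an $(N,\Delta,\delta)$-PAC procedure with $\tau\le K\,T(\delta/K)$,
\[
N=O\big((d\log d)^{\ell-1}\big),\qquad\Delta=O\big(\sigma(d\log d)^{(\ell-1)/2}\big).
\]
For $1/2<\varepsilon<2/3$, this accuracy is optimal up to a factor $O(\log d)$ among procedures with shortlists of any fixed polynomial size.
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

We next turn to blends, for which the transition is abrupt.

\begin{theorem}[Threshold for blends]\label{thm:blend}
Consider $K$ arms with arbitrary means.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:2} uses only $\ell$-blends and satisfies $\tau\le M'\,T(\delta/M')=O(K\log(2K/\delta))$. Against any adaptive adversary, with probability at least $1-\delta$, one of its at most $\ell$ vectors satisfies $\|\hat\mu^p-\mu\|_\infty\le4\ell^4U$. Hence it is $(\ell,8\ell^4U,\delta)$-PAC.
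\item[(b)] Let $\Delta<\infty$. Every $(N,\Delta,\delta)$-PAC procedure has $N\ge(1-\delta)\min\{\ell,K\}$, whatever blends it uses. If $\ell\ge2$ and it uses only $(\ell-1)$-blends, then $N\ge(1-\delta)K$. Both bounds hold against stationary adversaries.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:blend}.\end{proof}

Since $\ell\le s$ is equivalent to $\varepsilon<s/(s+1)$, this is the threshold announced in the introduction. In a linear bandit, blends remove $\ell$ from all exponents of $d$.

\begin{corollary}\label{cor:lin}
If $\ell$-blends of the arms in $\A\subset\R^d$ can be pulled, then there is an $(\ell,16\ell^4U\sqrt{2d},\delta)$-PAC procedure with $\tau=O(d\log\log d\cdot\log(d/\delta))$ for $d\ge3$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:blend}.\end{proof}

In particular, this applies whenever the action set is a polytope, because blends of its vertices are ordinary actions.

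\section{Conclusions}

With linear structure, contamination above one half does not end best arm identification. Each time $\varepsilon$ crosses one of the points $1/2,2/3,3/4,\dots$, the optimal shortlist size and sample complexity both grow by a factor of order $d$. The ability to blend $\ell$ arms removes this growth.

Two questions remain open. First, the accuracy in Theorem~\ref{thm:main} is about $\sigma d^{\ell/2}$, whereas the lower bound is about $\sigma\sqrt d$. We close this gap, up to a logarithm, only for $1/2<\varepsilon<2/3$ and with all arms probed. Second, Algorithm~\ref{alg:1} optimizes over a union of exponentially many polytopes. We do not know whether its guarantee can be attained in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{MTCD} A. Mukherjee, A. Tajer, P.-Y. Chen and P. Das. Mean-based best arm identification in stochastic bandits under reward contamination. \emph{NeurIPS}, 2021. arXiv:2111.07458.
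\bibitem{ABM} J. Altschuler, V.-E. Brunel and A. Malek. Best arm identification for contaminated bandits. \emph{JMLR}, 20(91), 2019.
\bibitem{CRIMED} S. Agrawal, T. Mathieu, D. Basu and O.-A. Maillard. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. \emph{ALT}, 2024.
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. \emph{FOCS}, 2021.
\bibitem{DKWY} S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{LSW} T. Lattimore, Cs. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{RVR} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
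\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. \emph{STOC}, 2008.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{KKK} S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem{RY} P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem{MV} M. Meister and G. Valiant. A data prism: Semi-verified learning in the small-$\alpha$ regime. \emph{COLT}, 2018.
\bibitem{Bondy} J. A. Bondy. Induced subsets. \emph{J. Combin. Theory B}, 12, 1972.
\bibitem{BGGO} R. Beigel, W. Gasarch, J. Gill and J. Owings. Terse, superterse, and verbose sets. \emph{Inform. and Comput.}, 103, 1993.
\bibitem{RW} D. K. Ray-Chaudhuri and R. M. Wilson. On $t$-designs. \emph{Osaka J. Math.}, 12, 1975.
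\bibitem{FW} P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1, 1981.
\bibitem{ABS} N. Alon, L. Babai and H. Suzuki. Multilinear polynomials and Frankl--Ray-Chaudhuri--Wilson type intersection theorems. \emph{J. Combin. Theory A}, 58, 1991.
\bibitem{BFKS} L. Babai, P. Frankl, S. Kutin and D. \v{S}tefankovi\v{c}. Set systems with restricted intersections modulo prime powers. \emph{J. Combin. Theory A}, 95, 2001.
\bibitem{FK} N. Frankl and A. Kupavskii. Nearly $k$-distance sets. arXiv:1906.02574.
\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
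\bibitem{Todd} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:LB}}\label{app:LB}

A stationary adversary can make arm $a$ display any law $\nu$ that satisfies $\nu\ge(1-\varepsilon)\P_a$ as measures. It does so by taking $\mathbb Q_a=(\nu-(1-\varepsilon)\P_a)/\varepsilon$.

For (a) and (b), use Gaussian rewards of variance $\sigma^2$, fix $\lambda>\Delta$, and let
\[
\nu\triangleq\frac1\ell\sum_{k=0}^{\ell-1}\mathcal N(k\lambda,\sigma^2).
\]
Since $1/\ell\ge1-\varepsilon$, every arm with mean in $\{0,\lambda,\dots,(\ell-1)\lambda\}$ can display $\nu$. Write $a_I\in\{0,1\}^d$ for the indicator vector of $I\subseteq[d]$.

\emph{(a)} The claim is trivial for $\ell=1$. Otherwise, let $\A=\{a_I:|I|=\ell-1\}$. Under $\theta=\lambda a_I$, arm $a_J$ has mean $\lambda|I\cap J|$. Thus every arm can display $\nu$, and only $a_I$ is within $\Delta$ of the best. The law of $S$ is then the same for all $I$, and under that law $\P(a_I\in S)\ge1-\delta$ for every $I$. Summing over $I$ proves the claim.

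\emph{(b)} Let $\A=\{a_I:|I|=\ell\}$, so that $K=\binom d\ell$. In the reference instance, $\theta=0$ and all arms display $\nu$. In instance $I$, $\theta=\lambda a_I$, the arms other than $a_I$ display $\nu$, and $a_I$ displays
\[
\nu'\triangleq(1-\varepsilon)\mathcal N(\ell\lambda,\sigma^2)+\varepsilon\nu .
\]
Since $\nu'\ge\varepsilon\nu$, we have $\mathrm{KL}(\nu,\nu')\le\log(1/\varepsilon)$.

Because $|S|\le K/4$, at least $K/2$ sets $I$ satisfy $\P_0(a_I\notin S)\ge1/2$ in the reference instance. In instance $I$, the same event has probability at most $\delta$. Let $\tau_I$ be the number of pulls of $a_I$. The change-of-measure inequality~\cite[Lemma 1]{KCG} bounds the binary relative entropy between the probabilities of an event by the expected sum of the divergences of the pulled arms. For each such $I$ it gives
\[
\E_0[\tau_I]\log\frac1\varepsilon\;\ge\;\mathrm{kl}\Big(\frac12,\delta\Big)\;\ge\;\frac12\log\frac1{4\delta}.
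\]
Summing over these $I$ proves the claim.

\emph{(c)} Let $\eta=2\sqrt{(\log K)/d}\le1/2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ satisfy $|\ip ab|>\eta$ with probability at most $2K^{-2}$. A union bound yields a set $\A$ of $K$ unit vectors with $|\ip ab|\le\eta$ for all $a\ne b$.

Put $\lambda=c_\varepsilon\sigma/\eta$, and consider $\theta=\lambda a$ for $a\in\A$. Give arm $a$ the constant reward $\lambda$. Every other arm has mean in $[-c_\varepsilon\sigma,c_\varepsilon\sigma]$, and we give it the law on $\{-\sigma,\sigma\}$ with that mean. This law is $\sigma$-sub-Gaussian, and its atoms have mass at most $(1+c_\varepsilon)/2$.

Since $(1-\varepsilon)(1+c_\varepsilon)\le\varepsilon$, all arms can display the law that puts mass $1-\varepsilon$ at $\lambda$ and mass $\varepsilon/2$ at each of $\pm\sigma$. Arm $a$ leads by at least $\lambda(1-\eta)\ge\lambda/2>\Delta$. The argument for (a) now gives $N\ge(1-\delta)K$. \qed

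\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $\mu$ be the mean being probed, let $T=T(\delta')$, and let $Y_t$ be the indicator of $|R_t-\mu|\le U$. By~\eqref{eq:adv} and the sub-Gaussian tail bound,
\[
\E[Y_t\mid\mathcal F_{t-1}]\;\ge\;1-\varepsilon-2e^{-U^2/(2\sigma^2)}\;=\;\frac1{\ell+1}+\frac\xi2 .
\]
The Azuma--Hoeffding inequality, applied to the $T$ pulls of the probe, gives
\[
\P\Big(\sum_tY_t\le\frac T{\ell+1}\Big)\;\le\;e^{-T\xi^2/2}\;\le\;\delta' .
\]
Outside this event, more than $T/(\ell+1)>h-1$ observations lie in $[\mu-U,\mu+U]$. They occupy at least $h$ consecutive ranks in $\{1,\dots,(\ell+1)h-1\}$, and one of those ranks belongs to $\{h,2h,\dots,\ell h\}$. \qed

\section{Proof of Theorem~\ref{thm:FW}}\label{app:FW}

We first define the potential. Let $I$ be a finite set, and let $\Lambda\subseteq\Z^I$ be an additive group of rank $k\ge1$. Choose a $\Z$-basis $f_1,\dots,f_k$, write $z_j=(f_1(j),\dots,f_k(j))^\top$, and set
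\begin{equation}
W(\Lambda)\;\triangleq\;\max\Big\{\det\sum_{j\in I}\pi_jz_jz_j^\top\ :\ \pi_j\ge0,\ \sum_{j\in I}\pi_j=k\Big\}.
\end{equation}
A change of basis has determinant $\pm1$, so $W(\Lambda)$ does not depend on the basis.

\begin{lemma}\label{lem:W}
The potential has the following properties.
\begin{enumerate}
\item[(i)] $W(\Lambda)\ge1$.
\item[(ii)] If $\Lambda'\subseteq\Lambda$ is a subgroup of the same rank, then $W(\Lambda)\le W(\Lambda')$.
\item[(iii)] If $\Lambda'\neq\{0\}$ is the restriction of $\Lambda$ to $I'\subseteq I$, then $W(\Lambda')\le W(\Lambda)$.
\item[(iv)] Suppose that $\varphi\in\Z^I$ is not in the real span of $\Lambda$, and that $\|\varphi-f\|_\infty\le\rho$ for some $f$ in that span. Then $W(\Lambda+\Z\varphi)\le e(k+1)\rho^2\,W(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put unit weights on $k$ linearly independent vectors $z_j$. The determinant is then the square of a nonzero integer.

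(ii) A basis of $\Lambda'$ is obtained from a basis of $\Lambda$ by a nonsingular integer matrix $C$, and $W(\Lambda')=(\det C)^2W(\Lambda)$.

(iii) Let $k'$ be the rank of $\Lambda'$. Since $\Lambda'$ is free, the restriction map splits. Hence $\Lambda$ has a basis whose first $k'$ elements restrict to a basis of $\Lambda'$ and whose other elements vanish on $I'$. Write $z_j=(z_j',z_j'')$ accordingly.

Take optimal weights for $\Lambda'$ on $I'$, and let $G=\sum_{j\in I'}\pi_jz_j'z_j'^\top$. Add unit weights at $k-k'$ indices whose vectors $z_j''$ are linearly independent. Let $Z'$ and $Z''$ have the vectors $z_j'$ and $z_j''$ at these indices as columns. The total weight is now $k$, and the weighted matrix equals
\[
\begin{pmatrix}\mathrm{Id}&Z'\\0&Z''\end{pmatrix}
\begin{pmatrix}G&0\\0&\mathrm{Id}\end{pmatrix}
\begin{pmatrix}\mathrm{Id}&Z'\\0&Z''\end{pmatrix}^{\!\top}.
\]
Its determinant is $(\det Z'')^2\det G\ge W(\Lambda')$.

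(iv) The functions $f_1,\dots,f_k,\varphi$ form a basis of $\Lambda+\Z\varphi$. Fix weights $\pi$ of total mass $k+1$. Replacing $\varphi$ by $\varphi-f$ does not change the determinant. Fischer's inequality for positive semidefinite matrices then bounds it by
\[
\det\Big(\sum_j\pi_jz_jz_j^\top\Big)\cdot\sum_j\pi_j(\varphi(j)-f(j))^2\;\le\;\Big(\frac{k+1}k\Big)^kW(\Lambda)\,(k+1)\rho^2 .\qedhere
\]
\end{proof}

We now prove the theorem. It is trivial for $m\le1$, so let $m\ge2$. By~\eqref{eq:tri}, $L_i$ is nonempty for every $i<m$, and in particular $s\ge1$.

\medskip
\noindent\emph{Step 1: integer features.} For $j\in[m]$ and $k\in[d]$, choose $\beta_k(j)\in B_k$ and an integer $r_k(j)\in[-d,d]$ such that
\[
\Big|y_{j,k}-\beta_k(j)-\frac Ud\,r_k(j)\Big|\le\frac U{2d}.
\]
The \emph{initial features} are the functions $r_k$ and $j\mapsto\mathbf 1\{\beta_k(j)=b\}$ on $[m]$, for $k\in[d]$ and $b\in B_k$. There are at most $n=d(\ell+1)$ of them. The group $\Lambda_0$ that they generate contains the constant $1$. Its real span contains
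\begin{equation}\label{eq:f}
F_i(j)\triangleq\sum_{k}x_{i,k}\Big(\beta_k(j)+\frac Ud\,r_k(j)\Big),\qquad\text{and}\qquad|F_i(j)-\ip{x_i}{y_j}|\le\frac U2 .
\end{equation}
Apply Lemma~\ref{lem:W}(ii) to the subgroup generated by a maximal linearly independent set of initial features. At most $d$ of these features are bounded by $d$, and the others are bounded by $1$. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries. Since $2d\le n$, we get
\begin{equation}\label{eq:W0}
W(\Lambda_0)\;\le\;n^nd^{2d}\;\le\;n^{2n}.
\end{equation}
The magnitudes of the elements of $B_k$ play no role in this bound.

\medskip
\noindent\emph{Step 2: rounding a row.} Fix $i<m$, and let $I_i=\{i,\dots,m\}$ and $v=\ip{x_i}{y_i}$. Let $u_0$ be an element of $L_i$ nearest to $v$, so that $|v-u_0|\ge2Q^sU$.

Dirichlet's theorem states that for any $r$ real numbers there is an integer $1\le q\le Q^r$ whose products with all of them are within $1/Q$ of integers. Apply it to the at most $s-1$ ratios $(u-u_0)/(v-u_0)$ with $u\in L_i\setminus\{u_0\}$. We obtain $1\le q\le Q^{s-1}$ and integers $p_u$, with $p_{u_0}=0$, such that
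\begin{equation}\label{eq:dir}
\Big|q\,\frac{u-u_0}{v-u_0}-p_u\Big|\le\frac1Q\qquad\text{for all }u\in L_i .
\end{equation}
By the choice of $u_0$,
\[
\Big|q-q\,\frac{u-u_0}{v-u_0}\Big|=q\,\frac{|v-u|}{|v-u_0|}\ge1 .
\]
Since $Q\ge2$, it follows that
\begin{equation}\label{eq:neq}
p_u\ne q\qquad\text{for all }u\in L_i .
\end{equation}

Define $\varphi_i\in\Z^{I_i}$ as follows. Set $\varphi_i(i)=q$. For $j>i$, choose $u\in L_i$ within $U$ of $\ip{x_i}{y_j}$, and set $\varphi_i(j)=p_u$. Then \eqref{eq:f} and~\eqref{eq:dir} give, for all $j\in I_i$,
\begin{equation}\label{eq:close}
\Big|\varphi_i(j)-q\,\frac{F_i(j)-u_0}{v-u_0}\Big|\;\le\;\frac1Q+Q^{s-1}\,\frac{3U/2}{2Q^sU}\;\le\;\frac2Q .
\end{equation}
Thus $\varphi_i$ is within $2/Q$ of the real span of the initial features on $I_i$.

\medskip
\noindent\emph{Step 3: few rounded rows are new.} Process $i=1,\dots,m-1$ in order, starting from the initial features. At step $i$, let $\Lambda$ be the group generated by the restrictions of the current features to $I_i$. If $\varphi_i$ is not in the real span of $\Lambda$, adjoin it to $\Lambda$ and add it to the features, extended by zero outside $I_i$.

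We claim that the number of features never exceeds $D$. Restricting from one step to the next does not increase $W$, by Lemma~\ref{lem:W}(iii). An addition made while there are at most $D$ features multiplies $W$ by at most
\[
e(D+1)(2/Q)^2\;\le\;n^{-\gamma},
\]
by \eqref{eq:close} and Lemma~\ref{lem:W}(iv). If the first $r$ additions are all of this kind, then \eqref{eq:W0} and Lemma~\ref{lem:W}(i) give $1\le n^{2n-\gamma r}$. Hence $r\le2n/\gamma$, and after these additions there are still at most $n+r\le D$ features. The claim follows by induction on $r$.

\medskip
\noindent\emph{Step 4: the polynomial argument.} By construction, for every $i<m$ some real linear combination $\psi_i$ of the final features agrees with $\varphi_i$ on $I_i$. Using the integers $p_u$ of row $i$, define functions on $[m]$ by
\[
P_i\triangleq\prod_{u\in L_i}(\psi_i-p_u)\quad(i<m),\qquad P_m\triangleq1 .
\]
We have $P_i(j)=0$ for $j>i$, and $P_i(i)\ne0$ by~\eqref{eq:neq}. The functions $P_1,\dots,P_m$ are therefore linearly independent. Each is a polynomial of degree at most $s$ in at most $D$ features, so $m\le\binom{D+s}s$. \qed

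\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}\label{app:main}

Let $a_i,\vartheta_i,v_i,L_i$ be the quantities of round $i$ of the loop. Write $a_i=\sum_kx_{i,k}b_k$ and $y_{i,k}=\ip{b_k}{\vartheta_i}$, so that $\ip{x_i}{y_j}=\ip{a_i}{\vartheta_j}$. Cramer's rule and the maximality of the determinant give $x_i\in[-1,1]^d$. The initial definition of $\Theta$ gives $\dist(y_{i,k},B_k)\le U$. The next two counts hold whether or not the probes are valid.

\medskip
\noindent\emph{Number of rounds.} Define
\[
L_i'\triangleq\begin{cases}\{u\in L_i:u\le v_i-\Gamma\}&\text{if round $i$ is accepting},\\ L_i&\text{otherwise}.\end{cases}
\]
In both cases $\dist(v_i,L_i')\ge\Gamma$.

Let $j>i$. By line~\ref{ln:cons}, $\ip{a_i}{\vartheta_j}$ is within $U$ of some $u\in L_i$. If round $i$ is accepting, then line~\ref{ln:acc} also gives $u\le v_i-\Delta+U=v_i-\Gamma$. In both cases, therefore, $\dist(\ip{a_i}{\vartheta_j},L_i')\le U$.

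Theorem~\ref{thm:FW} with $s=\ell$ thus applies to every finite initial sequence of rounds. There are at most $\binom{D+\ell}\ell$ rounds, and hence at most $M$ probes.

\medskip
\noindent\emph{Size of the shortlist.} In an accepting round, some $u\in L_i$ satisfies $|u-v_i|<\Gamma$. This element is not in $L_i'$, so $|L_i'|\le\ell-1$. Since $\Gamma\ge2Q^{\ell-1}U$, Theorem~\ref{thm:FW} with $s=\ell-1$ applies to the subsequence of accepting rounds. There are at most $\binom{D+\ell-1}{\ell-1}$ of them.

\medskip
\noindent\emph{Correctness.} By Lemma~\ref{lem:est} and a union bound, all probes are valid with probability at least $1-\delta$. On this event, $\theta$ belongs to the initial set $\Theta$ and is never removed by line~\ref{ln:cons}. Since $\Theta$ ends up empty, $\theta$ is removed by line~\ref{ln:acc} in some round $i$. At the start of that round $\theta\in\Theta$, so $v_i\ge\mu^\star$. Consequently $a_i\in S$ and
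\[
\mu_{a_i}\;>\;v_i-\Delta\;\ge\;\mu^\star-\Delta .
\]
The asymptotic expressions follow from $D=O(d)$ and $Q=O(d^{(1+\gamma)/2})$. This proves Theorem~\ref{thm:main}. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:all}.} Run Algorithm~\ref{alg:1} with $\Gamma=2Q^{\ell-1}U$, $\Delta=\Gamma+U$ and $\delta'=\delta/K$. Probe each arm at most once, and reuse the stored output afterward. The bound on the number of accepting rounds is unchanged. A round that reuses an output has $\dist(v,L)\le U<\Gamma$ and is therefore accepting. Hence the algorithm terminates, and correctness follows as before.

The choice $\gamma=1/\log_2n$ gives $D=O(d\log d)$ and $Q=O(\sqrt{d\log d})$, with constants depending only on $\varepsilon$. For optimality, apply Theorem~\ref{thm:LB}(c) with $K=2N$. It gives $\Delta=\Omega(\sigma\sqrt{d/\log d})$ whenever $\delta<1/4$ and $N$ is bounded by a fixed polynomial in $d$. \qed

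\section{Proofs of Theorem~\ref{thm:blend} and Corollary~\ref{cor:lin}}\label{app:blend}

\emph{The choices in Algorithm~\ref{alg:2} exist.} For line~\ref{ln:J}, start with $J=\emptyset$. While two of the patterns agree on $J$, add a coordinate at which they differ. Each addition increases the number of distinct restrictions, so at most $\ell$ additions occur.

For line~\ref{ln:w}, draw $\zeta$ uniformly from $[0,1]^J$ and let $w=\zeta/\|\zeta\|_1$. Fix $z\in Z_r$ and $z'\in Z_{r'}$ with $r\ne r'$. At some $j\in J$ their entries belong to different clusters, so $|z_j-z_j'|>g$. Using $\|\zeta\|_1\le\ell$ and conditioning on the other coordinates of $\zeta$, we get
\[
\P\big(|\ip w{z-z'}|\le4U\big)\;\le\;\P\big(|\ip\zeta{z-z'}|\le4\ell U\big)\;\le\;\frac{8\ell U}g\;=\;\frac1{\ell(\ell+1)} .
\]
A tuple contains $\ell(\ell+1)/2$ pairs, so it is separated with probability at least $1/2$. By averaging, some $w$ separates at least half of the tuples.

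\medskip
\noindent\emph{Number of probes.} A separated tuple cannot survive a probe intact, because two of its $\ell+1$ values would then lie within $2U$ of the same element of $L$. Each probe therefore at least halves $\prod_r|Z_r|$, which starts at no more than $\ell^{\ell(\ell+1)}$. So one removal takes at most $1+\ell(\ell+1)\log_2\ell$ probes.

Each arm produces at most $\ell^2$ patterns and hence causes at most $\ell(\ell-1)$ removals. The total number of probes is at most
\[
K\Big(1+\ell(\ell-1)\big(1+\ell(\ell+1)\log_2\ell\big)\Big)\;\le\;M' .
\]

\noindent\emph{Correctness.} With probability at least $1-\delta$, all probes are valid. On this event, choose $u_i^\star\in L_i$ with $|u_i^\star-\mu_i|\le U$, and let $p^\star(i)$ be the cluster containing $u_i^\star$.

For every blend $w$ on $J$, the vector $z^\star=(u_j^\star)_{j\in J}$ satisfies $|\ip w{z^\star}-\ip w\mu|\le U$. Thus $\ip w{z^\star}$ is within $2U$ of the output of the probe, and $z^\star$ is never deleted. It follows that no prefix of $p^\star$ is ever removed. A cluster has diameter at most $(\ell-1)g$, so
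\[
\|\hat\mu^{p^\star}-\mu\|_\infty\;\le\;U+\tfrac12(\ell-1)g\;=\;\big(1+4\ell^2(\ell^2-1)\big)U\;\le\;4\ell^4U .
\]
A maximizer of $\hat\mu^{p^\star}$ is therefore within $8\ell^4U$ of the best arm. This proves (a).

\medskip
\noindent\emph{Lower bounds.} Take Gaussian rewards and $\mu=\lambda e_i$, where $\lambda>\Delta$ and $i$ is unknown. A blend $w$ has mean $\lambda w_i$. This mean has at most $\ell$ possible values in each of two cases: when $i$ ranges over the first $\min\{\ell,K\}$ arms, and when $i$ ranges over $[K]$ and $w$ is an $(\ell-1)$-blend.

In either case, let $w$ display the uniform mixture of the Gaussians centered at its possible means. This is feasible because $1/\ell\ge1-\varepsilon$. The law of $S$ then does not depend on $i$, and $S$ must contain each possible $i$ with probability at least $1-\delta$. Summing over $i$ proves (b). \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:lin}.} By~\cite[Lemma 3.9]{Todd}, as stated in~\cite[Section 4]{LSW}, there is a distribution $\pi$ on $O(d\log\log d)$ arms such that $G=\sum_b\pi_bbb^\top$ satisfies $a^\top G^{-1}a\le2d$ for all $a\in\A$.

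Run Algorithm~\ref{alg:2} on the support of $\pi$, and put $E=4\ell^4U$. For each returned vector $\hat\mu^p$, look for $\vartheta$ with $|\ip b\vartheta-\hat\mu^p_b|\le E$ on that support. If one exists, add an arm maximizing $\ip\cdot\vartheta$ to $S$.

For the accurate vector provided by Theorem~\ref{thm:blend}(a), the parameter $\theta$ is feasible. Every feasible $\vartheta$ satisfies, for all $a\in\A$,
\[
|\ip a{\vartheta-\theta}|\;\le\;\sqrt{a^\top G^{-1}a}\,\Big(\sum_b\pi_b\ip b{\vartheta-\theta}^2\Big)^{1/2}\;\le\;2E\sqrt{2d}.
\]
The corresponding arm is therefore within $4E\sqrt{2d}=16\ell^4U\sqrt{2d}$ of the best. \qed

\end{document}
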